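# MINIMAX INFERENCE FOR THE VARIANCE FUNCTION WITH MISSING COVARIATES: UNDER ROUGH DESIGN THE COSTS OF THE TWO ORACLES MULTIPLY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constants, the minimax sup-norm rate for the conditional variance function when the covariates are missing at random and the mean and the selection probability are unknown Hölder functions. The variables are bounded and the selection probability is bounded away from zero. The joint density is bounded above and below, and is as smooth in the always-observed variables as the selection probability. The design density need not be smooth. All Hölder exponents are covered in dimensions up to four, and nuisance exponents up to one in higher dimensions. Each nuisance function reduces the effective sample size by an explicit factor, and the two factors multiply. When both functions are sufficiently and comparably rough, the rate is governed by triples of observations and is polynomially slower than the rate with either function known. With at most four covariates, a smooth design removes this effect. We obtain a necessary and sufficient condition for the oracle rate, and matching bounds for confidence bands and homoscedasticity tests. For known exponents, we also construct an asymptotically exact simultaneous confidence band whose width is optimal up to a logarithmic factor.

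**Key words and phrases:** Minimax rate, missing at random, moment matching, oracle rate, simultaneous confidence band, variance function.

## 1. Introduction

A recurring question in variance function estimation is how much is lost by not knowing the mean. Hall and Carroll (1989) and Fan and Yao (1998) gave conditions under which the loss is negligible, and Cai and Yang (2015) used this property to build a simultaneous confidence band (SCB). Wang et al. (2008) found the minimax rate for an equally spaced design. Shen et al. (2020) showed that a univariate random design allows a faster rate, because it contains unusually close pairs of points. Aronow and Lopatto (2026) and Dobriban et al. (2026) studied a constant variance under multivariate designs with rough densities. These results all concern complete data.

Missing covariates introduce a second nuisance function. Consider the model

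$$Y=g(X)+\varepsilon,\qquad \mathrm E(\varepsilon\mid X)=0,\qquad \mathrm E(\varepsilon^2\mid X)=\sigma^2(X),\tag{1.1}$$

where $X\in[0,1]^d$. Let $V\in[0,1]^m$ collect the always-observed variables, with $Y$ as its first coordinate. We observe $n$ independent copies of $(\delta,\delta X,V)$, where $\delta$ is binary and $X$ is missing at random (MAR):

$$P(\delta=1\mid X,V)=\pi(V).$$

Efromovich (2011) and Cai et al. (2021) studied the mean function with MAR covariates. For $d=m=1$, Cai and Wang (2023) estimated $\sigma^2$ as efficiently as a weighted kernel smoother to which an oracle supplies $g$ and $\pi$, and derived an SCB. They assumed a twice differentiable mean, a differentiable design density and a correct parametric model for $\pi$.

Their result raises the question of what the two pieces of oracle information are worth when $\pi$ has no parametric form. We answer it at the level of rates, under Assumptions (A1)–(A4) below. Let $g$ and $\sigma^2$ have smoothness $\alpha$ and $\beta$. Let $\pi$ and the joint density have smoothness $\gamma$ in $v$. The minimax sup-norm rate is then the solution $r$ of

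$$n\,r^{2+d/\beta}\times\min\{1,nr^{d/(2\alpha)}\}\times\min\{1,nr^{m/(2\gamma)}\}=\log n.\tag{1.2}$$

Knowing $g$ deletes the first minimum, and knowing $\pi$ deletes the second.

Each factor alone has a familiar form. The first gives the exponent of Shen et al. (2020). The second is a local version of the rate for a MAR mean (Robins et al. (2009, 2017)), and has the form found for conditional treatment effects by Kennedy et al. (2024). One might expect the overall rate to be the worse of these two. Our main finding is that it can be polynomially slower than both, namely

$$\left(\frac{\log n}{n^3}\right)^{1/\{2+d/\beta+d/(2\alpha)+m/(2\gamma)\}}.$$

The reason is as follows. To remove a rough mean, one compares two complete cases with nearly equal covariates. Such pairs occur with intensity proportional to the squared design density, and the selection bias must be corrected under the same weighting. If the design density is rough, the correction requires a third observation whose $V$ is close to that of a member of the pair. Hou and Li (2026) showed that a rough design can slow treatment effect estimation. In our problem it has no effect on the rate when either nuisance function is known, and it can change the exponent when neither is. We are not aware of an earlier result of this kind.

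Several tools are borrowed. Close-pair estimators appear in Robins et al. (2008) and Shen et al. (2020). Our weights use the idea of estimating higher-order terms at coarser resolutions (Kerkyacharian and Picard (1996), Robins et al. (2008)), with separate subsamples as in Newey and Robins (2018). The lower bound uses random signs as in Robins et al. (2009). It shares three devices with Aronow and Lopatto (2026): moment matching with a random design density, a quadratic partition of unity, and factorization over graph components.

Section 2 gives the estimator and the main results. Sections 3 and 4 reduce the upper and lower bounds to three propositions. Section 5 discusses implementation, and Section 6 concludes. The remaining proofs are in the Supplementary Material that follows.

## 2. Main Results

For $s>0$, let $k$ be the largest integer strictly below $s$. The Hölder norm $\|\varphi\|_{(s)}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Fix $\alpha,\beta,\gamma>0$ and $L\ge4$.

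(A1) *The pair $(X,V)$ has a density $p$ with $L^{-1}\le p\le L$, and $\pi\ge L^{-1}$.*

(A2) *$\|g\|_{(\alpha)}\le L$ and $\|\sigma^2\|_{(\beta)}\le L$.*

(A3) *$\|\pi\|_{(\gamma)}\le L$ and $\sup_x\|p(x,\cdot)\|_{(\gamma)}\le L$.*

(A4) *Either $\alpha\le1$ or $d\le4$, and either $\gamma\le1$ or $m\le4$.*

Let $\mathcal P$ be the class of laws satisfying (A1)–(A3), and let $f$ be the density of $X$. Assumption (A4) is vacuous for $d=m=1$. Unlike Cai and Wang (2023), we require a bounded response, so neither model contains the other. Unless stated otherwise, $n$ is large and $c,C>0$ depend only on $(\alpha,\beta,\gamma,d,m,L)$.

Put $D_0=2+d/\beta$, $D_g=d/(2\alpha)$ and $D_\pi=m/(2\gamma)$, and define

$$r_0=\Big(\frac{\log n}{n}\Big)^{\frac1{D_0}},\quad r_g=\Big(\frac{\log n}{n^2}\Big)^{\frac1{D_0+D_g}},\quad r_\pi=\Big(\frac{\log n}{n^2}\Big)^{\frac1{D_0+D_\pi}},\quad r_{g\pi}=\Big(\frac{\log n}{n^3}\Big)^{\frac1{D_0+D_g+D_\pi}}.$$

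The solution of (1.2) is $r_n=\max(r_0,r_g,r_\pi,r_{g\pi})$.

We now construct the estimator. For a tuning level $r\in(0,1)$, let

$$a=\min(1,nr^{D_g}),\qquad b=\min(1,nr^{D_\pi}).$$

Write $\langle t\rangle$ for the largest integer power of 2 not exceeding $t$, and set

$$h=\langle r^{1/\beta}\rangle,\qquad h_1=\langle(a/n)^{1/d}\rangle,$$

$$\ell_0=\langle(n^{-1}\log^2n)^{1/m}\rangle,\qquad \ell_1=\langle(\sqrt b/n)^{1/m}\rangle,\qquad \ell_2=\langle(b/n)^{1/m}\rangle.$$

A $t$-cell is a dyadic cube of side $t$. The $h$-cells of $[0,1]^d$ are called windows. For a function $\varphi$ on $[0,1]^m$, let $[\varphi]_l(v)$ be its average over the $\ell_l$-cell containing $v$.

Draw ten independent Poisson variables with mean $n'=n/20$, and form disjoint subsamples $0,\ldots,9$ of these sizes. If the total exceeds $n$, report zero. This has probability at most $e^{-cn}$, so we may treat the subsamples as independent Poisson samples.

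Let $\hat P_l^{(k)}(v)$ be the number of observations of subsample $k$ with $V_i$ in the $\ell_l$-cell containing $v$, divided by $n'\ell_l^m$. Define $\hat Q_l^{(k)}$ in the same way, counting complete cases only. Let $R^{(k)}=\{\hat Q_0^{(k)}+(n'\ell_0^m)^{-1}\}^{-1}$ and

$$\begin{aligned}
W_0&=\hat P_0^{(1)}R^{(2)},\\
\Xi&=R^{(7)}\Big\{\hat P_2^{(3)}-W_0\hat Q_2^{(4)}-\big(\hat P_1^{(4)}-W_0\hat Q_1^{(4)}\big)\big(R^{(5)}\hat Q_1^{(6)}-1\big)\Big\},\\
W_1&=\Xi-R^{(8)}\big[\hat Q_2^{(9)}\Xi\big]_0,\qquad W=W_0+W_1.
\end{aligned}\tag{2.1}$$

Here $W_0$ estimates $1/\pi$, and $W_1$ is a noisy correction at a finer scale. A pair receives the weight

$$\Omega(v,v')=W(v)W(v')-W_1(v)W_1(v').\tag{2.2}$$

The subtracted term contributes little to the mean, but it would increase our variance bound by a further factor $1/b$.

For $x$ in a window $T$ with lower corner $x_T$, let $U(x)$ be the vector of monomials in $(x-x_T)/h$ of total degree less than $\beta$. Put $U_{ij}=\{U(X_i)+U(X_j)\}/2$. For each $h_1$-cell $J$, define

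$$A_J=\frac{\sum_{i\ne j}\Omega(V_i,V_j)U_{ij}U_{ij}^\top}{n'^2h^dh_1^d},\qquad B_J=\frac{\sum_{i\ne j}\Omega(V_i,V_j)U_{ij}(Y_i-Y_j)^2/2}{n'^2h^dh_1^d},\tag{2.3}$$

where the sums run over the complete cases of subsample 0 with covariates in $J$. With $A_T=\sum_{J\subset T}A_J$ and $B_T=\sum_{J\subset T}B_J$, the estimator is

$$\hat\sigma^2(x)=U(x)^\top\hat\theta_T,\qquad \hat\theta_T=A_T^{-1}B_T,\qquad x\in T.$$

It is truncated to $[0,1]$, and set to zero on $T$ if $A_T$ is singular.

**Theorem 1.** *Under Assumptions (A1)–(A4), let $\hat\sigma^2$ be tuned at $r=r_n$. Then*

$$cr_n\le\inf_{\check\sigma^2}\sup_{\mathcal P}\mathrm E\|\check\sigma^2-\sigma^2\|_\infty\le\sup_{\mathcal P}\mathrm E\|\hat\sigma^2-\sigma^2\|_\infty\le Cr_n,$$

*where the infimum is over all estimators. Moreover, $\sup_{\mathcal P}P(\|\hat\sigma^2-\sigma^2\|_\infty>Cr_n)\le1/n$.*

The next result identifies the source of each term in $r_n$.

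**Theorem 2.** *Under Assumptions (A1)–(A4), the minimax sup-norm risk is of exact order*

(a) *$r_0$, if the estimator may use the true $g$ and $\pi$;*

(b) *$\max(r_0,r_g)$, if it may use the true $\pi$;*

(c) *$\max(r_0,r_\pi)$, if it may use the true $g$;*

(d) *$\max(r_0,r_g,r_\pi)$, if it may use neither, but $d\le4$ and $\mathcal P$ is restricted by $\|f\|_{(\min(\alpha,1))}\le L$.*

Comparing exponents gives the following.

**Corollary 1.** *Under Assumptions (A1)–(A4), the oracle rate $r_0$ is attainable over $\mathcal P$ if and only if*

$$\min(\alpha/d,\gamma/m)\ge\beta/(4\beta+2d).$$

*The rate $r_n$ is polynomially slower than $\max(r_0,r_g,r_\pi)$ if and only if $2\min(D_g,D_\pi)>D_0+\max(D_g,D_\pi)$.*

In particular, if $\alpha/d=\gamma/m$, the compound rate applies whenever the oracle rate fails. For example, take $d=m=\beta=1$ and $\alpha=\gamma=1/12$. Apart from logarithms, the rate is $n^{-1/3}$ with both oracles, $n^{-2/9}$ with either one, and $n^{-1/5}$ with neither.

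The same rate limits global inference. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with constant variance, and let $\mathcal P_1(t)\subset\mathcal P$ consist of those with $\sup\sigma^2-\inf\sigma^2\ge t$. The width of a band is its maximal vertical width.

**Theorem 3.** *Under Assumptions (A1)–(A3), for every $\eta>0$ there is $c_\eta>0$ with the following properties.*

(a) *For every test of $\mathcal P_0$ against $\mathcal P_1(c_\eta r_n)$, the two maximal error probabilities sum to at least $1-\eta$ for large $n$.*

(b) *If a sequence of SCBs has coverage at least $1-\tau-o(1)$ uniformly over $\mathcal P$, then*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_0}P(\text{width}\ge c_\eta r_n)\ge1-2\tau-\eta.$$

Under (A4), the band $\hat\sigma^2\pm Cr_n$ attains this order, as does the test that rejects when the band contains no constant. This band is conservative, and $C$ depends on $L$. To obtain exact coverage, put $\hat S_J=B_J-A_J\hat\theta_T$ and

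$$\hat\Gamma_T=A_T^{-1}\Big(\sum_{J\subset T}\hat S_J\hat S_J^\top\Big)A_T^{-1},\qquad \hat v(x)=U(x)^\top\hat\Gamma_TU(x),\quad x\in T.$$

Let $\xi_T$ be independent standard normal vectors. Let $\hat q_{1-\tau}$ be the $(1-\tau)$-quantile, given the data, of

$$\max_T\sup_{x\in T}\big|U(x)^\top\hat\Gamma_T^{1/2}\xi_T\big|\big/\hat v^{1/2}(x).\tag{2.4}$$

**Theorem 4.** *Under Assumptions (A1)–(A4), take $r=r_n/\log n$ and fix $\tau\in(0,1)$. The band*

$$\hat\sigma^2(x)\pm\hat q_{1-\tau}\hat v^{1/2}(x),\qquad x\in[0,1]^d,$$

*covers $\sigma^2$ with probability tending to $1-\tau$, uniformly over $\mathcal P$. Its width is $O_p\{r_n(\log n)^{(d/\beta+D_g+D_\pi)/2}\}$, also uniformly.*

## 3. Error Decomposition

For the upper bounds we may assume $\alpha,\gamma\le1$. Indeed, every tuning level that we use satisfies $r\ge n^{-1/2}$. If $\alpha>1$ and $d\le4$, then $a=1$ both for $\alpha$ and for the exponent 1, and $g$ is Lipschitz. The same argument applies to $\gamma$.

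An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-K})$ for every $K$, uniformly over $\mathcal P$. The weights have the following properties.

**Proposition 1.** *Assume (A1) and (A3) with $\gamma\le1$. Let $n^{c_0-1}\le b\le1$ for a fixed $c_0>0$, and put $\zeta=(nb)^{-1/2}\log^2n$.*

(a) *W.o.p., $0\le W_0\le C$, $\|W_1\|_\infty\le Cb^{-1}\log^2n$, $\int W_1^2\le C/b$ and $\int_{y\le1/8}W^2\ge c/b$.*

(b) *For each fixed $\varphi$ with $\|\varphi\|_{(\gamma)}\le1$, w.o.p.,*

$$\Big|\int\varphi(\pi W_0-1)\Big|\le C\ell_0^{2\gamma}+\zeta,\qquad\Big|\int\varphi(\pi W-1)\Big|\le C\ell_2^{2\gamma}+\zeta.$$

*The probability bound is uniform in $\varphi$.*

Let $U^\top\theta_T$ be the Taylor polynomial of $\sigma^2$ at $x_T$, and put $S_J=B_J-A_J\theta_T$. Write $\mathrm E_W$ for expectation given subsamples $1,\ldots,9$. For $x\in T$, before truncation,

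$$\hat\sigma^2(x)-\sigma^2(x)=U(x)^\top A_T^{-1}(I_{1,T}+I_{2,T})+I_3(x),\tag{3.1}$$

where

$$I_{1,T}=\sum_{J\subset T}\mathrm E_WS_J,\qquad I_{2,T}=\sum_{J\subset T}(S_J-\mathrm E_WS_J),\qquad I_3=U^\top\theta_T-\sigma^2=O(r).$$

**Proposition 2.** *Assume (A1)–(A4). Let $r_n/\log n\le r\le r_n$ and $\nu=(nh^dab)^{-1/2}$. W.o.p., the weights are such that*

(a) *$|\mathrm E_WS_J|\le Cr(h_1/h)^d$ for all $J$, so that $|I_{1,T}|\le Cr$;*

(b) *the eigenvalues of every $\mathrm E_WA_T$ lie in $[c,C]$;*

(c) *with conditional probability at least $1-n^{-2}$,*

$$\max_T\big(|I_{2,T}|+|A_T-\mathrm E_WA_T|\big)\le C\nu\log^{1/2}n.$$

At $r=r_n$, equation (1.2) gives $\nu\log^{1/2}n\asymp r_n$. The upper bounds in Theorem 1 now follow from (3.1) and the boundedness of $\hat\sigma^2$.

## 4. Least Favorable Distributions

For $\mathcal S\subset\{g,\pi\}$, let $r_{\mathcal S}$ be the corresponding rate in Section 2, with $r_\emptyset=r_0$.

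**Proposition 3.** *Let $r=r_{\mathcal S}$, and suppose that $nr^{D_e}\le1$ for each $e\in\mathcal S$ and all large $n$. For every small $\kappa>0$ and large $n$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P$ with the following properties.*

(a) *Under $\Pi_0$, $\sigma^2\equiv1/12$. Under $\Pi_1$, $\|\sigma^2-1/12\|_\infty=\kappa^2r$, and $\sigma^2$ equals $1/12$ somewhere.*

(b) *The total variation distance between the two mixture laws of the sample is at most $C\kappa^4+o(1)$.*

(c) *Under both priors, $g\equiv1/2$ if $g\notin\mathcal S$, $\pi\equiv1/2$ if $\pi\notin\mathcal S$, and $f\equiv1$ unless $\mathcal S=\{g,\pi\}$.*

Each rate in Theorems 1–3 is the maximum of $r_{\mathcal S}$ over a family closed under taking subsets. One $\mathcal S$ attains this maximum for all large $n$. For $e\in\mathcal S$, the inequality $r_{\mathcal S}\ge r_{\mathcal S\setminus\{e\}}$ implies $nr_{\mathcal S}^{D_e}\le1$, so Proposition 3 applies.

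Parts (a) and (b) give Theorem 3(a). An estimator with error below $\kappa^2r/2$ distinguishes the priors, which gives the lower bound in Theorem 1. By part (c), the side information in Theorem 2 is the same under both priors, so its lower bounds also follow.

For Theorem 3(b), work under $\Pi_0$. The band contains $1/12$ with probability at least $1-\tau-o(1)$. By part (b), it contains a function at distance $\kappa^2r$ from $1/12$ with probability at least $1-\tau-C\kappa^4-o(1)$. When both events occur, its width is at least $\kappa^2r$.

## 5. Implementation

The estimator and the band of Theorem 4 require $(\alpha,\beta,\gamma)$, but not $L$ or an estimate of $f$ or $g$. Only occupied cells need to be stored, and the weights are evaluated only at observed points. The critical value is computed by simulating (2.4). The sample splitting serves to simplify the proofs, and we make no claim about finite-sample performance.

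## 6. Conclusion

Under (A1)–(A4), equation (1.2) gives the exact order of the price of an unknown mean and an unknown selection probability. It also determines the narrowest honest SCB and the smallest uniformly detectable departure from homoscedasticity.

Our lower bounds let the shape of the error law vary with $x$, as (1.1) permits. They do not cover the submodel with standardized errors independent of $X$. Unbounded responses, unequal exponents in (A3), cases outside (A4), and adaptation to unknown smoothness are left open.

## Supplementary Material

### S1. Proof of Proposition 1

In this proof, let $P(v)=\int p(x,v)dx$, $Q=\pi P$ and $k=n'\ell_0^m\asymp\log^2n$. Since $nb\ge n^{c_0}$,

$$\ell_0^2\le C\ell_2,\qquad \ell_0\ell_1^2\le C\ell_2^2.\tag{S.1}$$

*Means.* If $N$ is Poisson with mean $t$, then $\mathrm E(N+1)^{-1}=(1-e^{-t})/t$ and $\mathrm E(N+1)^{-2}\le2/t^2$. Each $R^{(j)}$ therefore has mean $1/[Q]_0+O(e^{-ck})$ and a bounded second moment. Put

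$$\omega=\frac{[P]_0}{[Q]_0},\qquad u=P-\omega Q,\qquad e=\frac Q{[Q]_0}-1,\qquad \xi=\frac{[u]_2-[u]_1[e]_1}{[Q]_0}.$$

The subsamples are independent. Hence, up to errors $O(\exp(-ck))$,

$$\mathrm EW_0=\omega,\qquad \mathrm E\Xi=\xi,\qquad \mathrm EW_1=\xi-[Q\xi]_0/[Q]_0.$$

Let $\chi=\varphi/P-[\varphi\pi]_0/[Q]_0$. On each $\ell_0$-cell, the functions $\chi,u,e$ are $\gamma$-Hölder and of size $O(\ell_0^\gamma)$, and $u$ integrates to zero. Thus

$$\int\varphi(\pi\omega-1)=-\int\chi u=O(\ell_0^{2\gamma}),\qquad \int\varphi\pi\Big(\xi-\frac{[Q\xi]_0}{[Q]_0}\Big)=\int\chi Q\xi.$$

The bias for $W$ is therefore $\int\chi(Q\xi-u)$, up to the same exponentially small error. Now

$$Q\xi-u=([u]_2-u)+e([u]_2-[u]_1)+[u]_1(e-[e]_1)-e[e]_1[u]_1.$$

The first term has mean zero on $\ell_2$-cells, so it contributes $O(\ell_2^{2\gamma})$. The differences in the next two terms are $O(\ell_1^\gamma)$ and have mean zero on $\ell_1$-cells. On these cells, $\chi e$ and $\chi[u]_1$ oscillate by $O(\ell_0^\gamma\ell_1^\gamma)$, so the two terms contribute $O(\ell_0^\gamma\ell_1^{2\gamma})$. The last term contributes $O(\ell_0^{4\gamma})$. By (S.1), the total is $O(\ell_2^{2\gamma})$.

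*Second moments.* The histograms at levels $0,1,2$ have second moments $O(1)$, $O(b^{-1/2})$ and $O(b^{-1})$, respectively. Hence $\mathrm E\Xi^2\le C/b$ pointwise. Given $\Xi$, the second moment of $[\hat Q_2^{(9)}\Xi]_0$ is

$$[Q\Xi]_0^2+k^{-1}[Q\Xi^2]_0\le C[\Xi^2]_0.$$

It follows that $\mathrm EW_1^2\le C/b$.

For a lower bound, let $N$ be the count of subsample 3 in the $\ell_2$-cell containing $v$. Given all other counts, $W(v)$ is affine in $N$. With probability at least $c$, subsample 9 has no point in that cell, and the slope is then $R^{(7)}/(n'\ell_2^m)$. Since $\operatorname{var}N\ge cb$, we get $\mathrm EW^2(v)\ge c/b$.

*Concentration.* For an $\ell_0$-cell $I$, let $\mathcal E_I$ be the event that each of subsamples $1,\ldots,9$ has at most $Ck$ points in $I$, at least $ck$ complete cases in $I$, and at most $\log n$ points in every $\ell_1$-cell of $I$. By Poisson tail bounds, $\mathcal E_I$ holds w.o.p. On this event, $W_0\le C$ and $|W_1|\le Cb^{-1}\log^2n$ throughout $I$.

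Multiply the weights on $I$ by $1(\mathcal E_I)$. The resulting restrictions are independent across $I$. The untruncated weights have polynomially bounded fourth moments, so the first two moments change by $O(n^{-K})$ for every $K$.

After truncation, the integrals $\int_I\varphi\pi W_j$ are bounded by $C(nb)^{-1}\log^4n$, and their variances sum to at most $C(nb)^{-1}\log^2n$. Bernstein's inequality gives (b).

The integrals $\int_IW_1^2$ and $\int_IW^2$ are at most $C(nb^2)^{-1}\log^6n\le n^{-c}/b$, and their means sum to $O(1/b)$. By the same inequality, their sum over any fixed collection of cells is w.o.p. within $o(1/b)$ of its mean. This gives (a). ∎

### S2. Proof of Proposition 2

**Lemma 1.** *Let $a',b'\in[n^{-1},1]$ satisfy $\nu'=(nh^da'b')^{-1/2}\le n^{-c}$, and let $t=\langle(a'/n)^{1/d}\rangle$. Let $\mathcal K$ be a fixed function of two complete cases with $|\mathcal K|\le w(v)+w(v')$, where $\int w^2\le C/b'$ and $w\le C\log^2n/b'$.*

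*For a $t$-cell $J$, let $N_J$ count the complete cases of subsample 0 in $J$. Let $Z_J$ be the sum of $\mathcal K$ over their ordered pairs, divided by $n'^2h^dt^d$, and put $Z_J^*=Z_J1(N_J\le\log n)$. Then the $Z_J^*$ are independent, w.o.p. they all equal $Z_J$, and $\mathrm EZ_J^*-\mathrm EZ_J=O(n^{-K})$ for every $K$. Moreover,*

$$\sum_{J\subset T}\mathrm EZ_J^{*2}\le C\nu'^2,\qquad |Z_J^*|\le C\nu'^2\log^4n.\tag{S.2}$$

*With probability at least $1-n^{-K}$, $\max_T|\sum_{J\subset T}(Z_J-\mathrm EZ_J)|\le C_K\nu'\log^{1/2}n$.*

*Proof.* Disjoint cells are independent, and $N_J$ is Poisson with mean of order $a'$. Given $N_J$, the $V_i$ in the cell have a bounded density. The pair sum is at most $2(N_J-1)\sum_iw(V_i)$ in absolute value. Hence

$$\mathrm EZ_J^2\le\frac{C\,\mathrm E\{N_J^2(N_J-1)^2\}}{(nh^da')^2b'}\le\frac C{(nh^d)^2b'}.$$

A window contains $O(nh^d/a')$ cells, which gives the first bound in (S.2). The second follows from the bound on $w$. Poisson tails and the Cauchy–Schwarz inequality give the statements on truncation. Bernstein's inequality and a union bound give the last assertion. ∎

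For the stated range of $r$, the quantities $h$, $r$ and $\nu$ are polynomially small, and $\nu\le r\log^Cn$. Since $nb\ge h^{-d}\nu^{-2}$, Proposition 1 applies, with $\zeta\le r$. Also $\ell_2^{2\gamma}\le r$, and $\ell_0^{2\gamma}\le C\sqrt r$ by (S.1).

By (2.2), $|\Omega(v,v')|\le C\{1+|W_1(v)|+|W_1(v')|\}$. Part (c) thus follows from Proposition 1(a) and Lemma 1.

Put $q=p\pi$ and $\mu_k(x)=\int y^kp(x,v)dv$ for $k=0,1,2$. Apply Proposition 1(b) to a constant multiple of $y^kp(x,\cdot)$. By Fubini's theorem and Markov's inequality, w.o.p. the following hold for all $x$ outside a set of measure at most $n^{-10}$:

$$\int y^kq(x,v)W(v)dv=\mu_k(x)+O(r),\qquad \int y^kq(x,v)W_1(v)dv=O(\sqrt r).\tag{S.3}$$

For two such points, (2.2) gives

$$\iint y^ky'^l\,\Omega(v,v')q(x,v)q(x',v')\,dv\,dv'=\mu_k(x)\mu_l(x')+O(r).$$

The exceptional set contributes $o(r)$ to an average over $J\times J$, because $h_1^d\ge cn^{-2}$ and $\|\Omega\|_\infty\le n$.

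Write $\bar U=\{U(x)+U(x')\}/2$, and let $\operatorname{av}_J$ denote the average over $(x,x')\in J\times J$. The formula for the mean of a Poisson pair sum yields

$$\mathrm E_WA_J=(h_1/h)^d\big[\operatorname{av}_J\{f(x)f(x')\bar U\bar U^\top\}+O(r)\big],$$

$$\mathrm E_WB_J=(h_1/h)^d\Big[\operatorname{av}_J\Big\{f(x)f(x')\bar U\,\frac{\sigma^2(x)+\sigma^2(x')+\{g(x)-g(x')\}^2}2\Big\}+O(r)\Big].$$

The last fraction equals $\bar U^\top\theta_T+O(h^\beta+h_1^{2\alpha})=\bar U^\top\theta_T+O(r)$, and $\theta_T$ is bounded. This proves (a). Finally, $h_1/h\to0$, the density $f$ lies in $[L^{-1},L]$, and the monomials have a nonsingular Gram matrix on the unit cube. This proves (b). ∎

### S3. Upper bounds in Theorem 2

In each case, tune at the asserted rate $r$.

If $\pi$ is known, take $W_0=1/\pi$, $W_1=0$ and $b=1$. Then (S.3) holds without error, and Section S2 proves (b).

If $g$ is known, take

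$$A_T=\frac1{n'h^d}\sum_iW(V_i)U(X_i)U(X_i)^\top,\qquad B_T=\frac1{n'h^d}\sum_iW(V_i)U(X_i)\{Y_i-g(X_i)\}^2,$$

summing over the complete cases of subsample 0 in $T$. By (S.3), the conditional means are $h^{-d}\int_TfUU^\top+O(r)$ and $h^{-d}\int_TfU\sigma^2+O(r)$. The variances are $O\{(nh^db)^{-1}\}=O(r^2/\log n)$, and each summand is $O(r^2\log n)$. Bernstein's inequality for Poisson sums proves (c). Taking $W=1/\pi$ and $b=1$ proves (a).

In (d), we have $nr^{D_0}\min(a,b)=\log n$. If $a=1$ or $b=1$, then $r=r_n$ and Theorem 1 applies. Otherwise,

$$r=(a/n)^{2\alpha/d}=(b/n)^{2\gamma/m},\qquad \beta>2\alpha,\qquad nb\ge n^{c_0}$$

for some $c_0>0$. The functions $\mu_0=f$, $\mu_1=fg$ and $\mu_2=f(\sigma^2+g^2)$ are then $\alpha$-Hölder.

Fix an integer $j_0>3/c_0$, and put $b_j=b^{j/j_0}$. For $1\le j\le j_0$, let $W_1^{[j]}$ be the correction in (2.1) built with $b_j$. Put $W_1^{[0]}=0$ and $\Delta_j=W_1^{[j]}-W_1^{[j-1]}$. Then

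$$\Omega=W_0\otimes W_0+\sum_{j=1}^{j_0}(\Delta_j\otimes W_0+W_0\otimes\Delta_j).$$

As in (S.3), Proposition 1 gives $\int y^kq\Delta_j\,dv=O(\epsilon_j)$ outside a negligible set of $x$, where

$$\epsilon_j=(b_{j-1}n^{-1}\log^2n)^{2\gamma/m}\in[r,\sqrt r].$$

Compute the $j$th part of $A_T$ and $B_T$ as in (2.3), but replace $h_1$ by

$$t_j=\langle(a_j/n)^{1/d}\rangle\ge h_1,\qquad a_j=\min\{1,n(r/\epsilon_j)^{d/\alpha}\}.$$

To bound the change in the conditional mean, fix the covariate $x$ of the member carrying $\Delta_j$. The other member contributes a cell average of $\mu_l(x')+O(\sqrt r)$, multiplied by an entry of $\bar U$ or $\bar U\bar U^\top$. Enlarging the cell therefore changes the mean by

$$O\{\epsilon_j(t_j^\alpha+t_j/h+\sqrt r)\}=O(r).$$

Here we used $t_j^\alpha\le r/\epsilon_j$ and $t_j/h\le C(nh^d)^{-1/d}\le Cr^{2/d}\le C\sqrt r$, which holds because $d\le4$.

Lemma 1 applies to the leading part with $(a',b')=(a,1)$, and to the $j$th part with $(a_j,b_j)$. All fluctuations are $O(r)$ once we show that $a_jb_j\ge\min(a,b)$.

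This is clear if $a_j=1$. Otherwise, write $b=n^{-z_0}$ and $b_{j-1}\log^2n=n^{-z}$, so that $-o(1)\le z\le z_0\le1-c_0$. Then $r/\epsilon_j=r^t$ with $t=(z_0-z)/(1+z_0)$, and

$$1-2t=z+\frac{(1-z_0)(1+z)}{1+z_0}\ge z+\frac{c_0}3>0.$$

Hence $a_j=a(n/a)^{1-2t}\ge an^{z+c_0/3}$. Since $b_j\ge b_{j-1}n^{-1/j_0}$, we obtain $a_jb_j\ge an^{c_0/3-1/j_0}/\log^2n\ge a$. ∎

### S4. Proof of Theorem 4

We use two published results.

(i) A sum of independent centered vectors of fixed dimension, each bounded by $\bar M$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $C\exp(-ct/\bar M)$. This is Theorem 1.1 of Zaitsev (1987) combined with Strassen's theorem.

(ii) Let $\mathcal M$ be the supremum of the absolute value of a bounded, separable, centered Gaussian process with unit variances. Then $\sup_tP(|\mathcal M-t|\le\epsilon)\le4\epsilon(\mathrm E\mathcal M+1)$ (Chernozhukov, Chetverikov and Kato (2014), Corollary 2.1).

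With $r=r_n/\log n$, equation (1.2) gives

$$cr_n(\log n)^{d/(2\beta)}\le\nu\log^{1/2}n\le Cr_n(\log n)^{(d/\beta+D_g+D_\pi)/2}.\tag{S.4}$$

In particular, $r/\nu=o(\log^{-1/2}n)$.

Fix a smooth nonzero $\varphi$ with $0\le\varphi\le1$, supported in $\{y\ge7/8\}$. Condition on weights satisfying Propositions 1 and 2, including Proposition 1(b) for this $\varphi$. Truncate the cell sums as in Lemma 1. All bounds below are uniform over such weights and over $\mathcal P$.

*The covariance.* Let $\Sigma_T=\sum_{J\subset T}\operatorname{cov}_W(S_J)$. We claim that its eigenvalues are of order $\nu^2$. The upper bound is (S.2).

For the lower bound, write $\Omega(v,v')=W(v)W_0(v')+W_0(v)W_1(v')$. The Cauchy–Schwarz inequality and Proposition 1 give

$$\iint_{y\le1/8,\ y'\ge7/8}\Omega^2\ge\int_{y\le1/8}\Big\{\int\varphi(v')\pi(v')\Omega(v,v')dv'\Big\}^2dv\ge c\int_{y\le1/8}W^2-o(1)\ge\frac cb.$$

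On this region $(y-y')^2/2\ge9/32$, whereas $\bar U^\top\theta_T\le1/4+O(r)$. Since $S_J=0$ when $N_J=0$, every unit vector $u$ satisfies

$$\operatorname{var}_W(u^\top S_J)\ge P(N_J=0)\,\mathrm E_W\{(u^\top S_J)^21(N_J=2)\}\ge\frac{c\operatorname{av}_J(u^\top\bar U)^2}{(nh^d)^2b}.$$

Summing over $J\subset T$ proves the claim.

*Its estimator.* By (S.2) and Bernstein's inequality, w.o.p. $\sum_JS_JS_J^\top$ is within $\nu^2n^{-c}$ of its mean, and $\sum_J|A_J|^2\le C\nu^2$. Proposition 2(a) gives

$$\sum_{J\subset T}|\mathrm E_WS_J|^2\le Cr^2(h_1/h)^d\le Cr^2\nu^2.$$

Also $\hat S_J=S_J-A_J(\hat\theta_T-\theta_T)$, and $\max_T|\hat\theta_T-\theta_T|\le n^{-c}$ with probability tending to one. Put $\Gamma_T=(\mathrm E_WA_T)^{-1}\Sigma_T(\mathrm E_WA_T)^{-1}$. It follows that, with probability tending to one,

$$\max_T|\hat\Gamma_T-\Gamma_T|\le\nu^2n^{-c}.\tag{S.5}$$

*Gaussian approximation.* Apply (i) independently in each window, with $t=\nu^2\log^6n$. By (A1), $\sigma^2$ is bounded away from zero, so with probability tending to one the truncation of $\hat\sigma^2$ has no effect. Then (3.1) gives independent standard normal vectors $\xi_T'$ such that, with probability tending to one,

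$$\hat\sigma^2(x)-\sigma^2(x)=U(x)^\top\Gamma_T^{1/2}\xi_T'+O(r)\qquad\text{for all }T\text{ and }x\in T.$$

Let $\mathcal M$ be (2.4) with $\Gamma_T$ in place of $\hat\Gamma_T$, also in the denominator, and with $\xi_T'$ in place of $\xi_T$. Since $\mathcal M\le\max_T|\xi_T'|$, we have $\mathrm E\mathcal M\le C\log^{1/2}n$. By (S.4) and (S.5),

$$\sup_x|\hat\sigma^2(x)-\sigma^2(x)|/\hat v^{1/2}(x)=\mathcal M+o_p(\log^{-1/2}n).$$

By (S.5), the variable (2.4) differs from a copy of $\mathcal M$ by at most $Cn^{-c}\max_T|\xi_T|$. Result (ii) now shows that the law of the studentized maximal error, and the conditional law of (2.4), both approach that of $\mathcal M$ in Kolmogorov distance.

With probability tending to one, $\hat q_{1-\tau}$ therefore lies between quantiles of $\mathcal M$ of orders $1-\tau\pm o(1)$. The law of $\mathcal M$ is continuous, so the coverage tends to $1-\tau$. The width is $O_p(\nu\log^{1/2}n)$, and (S.4) completes the proof. ∎

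### S5. Proof of Proposition 3

Put $a=nr^{D_g}$ if $g\in\mathcal S$ and $a=1$ otherwise. Define $b$ in the same way from $\pi$. Define $h,h_1,\ell_2$ from these values as in Section 2, and let $s=\kappa\sqrt r$. Then

$$s^4nh^dab\le\kappa^4\log n,\qquad h_1/h\to0.\tag{S.6}$$

For $e\in\mathcal S$, the quantity $nr^{D_e}$ is a power of $n$ times a positive power of $\log n$. Being at most one, it is at most $n^{-c}$.

We construct a null prior, indexed by $T=0$, and one prior for each window $T$. The average of the latter is $\Pi_1$. All random signs below are uniform, and all latent variables are independent.

**Step 1: functions of $v$.** Write $y=(j+w)/3$, with $j\in\{0,1,2\}$ and $w\in[0,1)$, and put $z=y-1/2$. Take a nonnegative $\chi\in C_c^\infty(0,1)$ that is symmetric about $1/2$ and equals one on $[1/4,3/4]$.

On the three thirds of $[0,1]$, let $\psi_1(y)$ be proportional to $\chi(w)$ times $(-1,0,1)$, and let $\psi_2(y)$ be proportional to $\chi(w)$ times $(1,-2,1)$. By symmetry, the constants can be chosen so that

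$$\int z^k\psi_l\,dy=1(k=l),\qquad k=0,1,2,\quad l=1,2.$$

Put $\tilde v=(w,v_2,\ldots,v_m)$. A *folded cell* is the set of $v$ for which $\tilde v$ lies in a given $\ell_2$-cell. On a folded cell, $\psi_l$ times any function of $\tilde v$ integrates to zero.

If $\pi\notin\mathcal S$, set $\lambda=0$ and $\lambda^*=s$. If $\pi\in\mathcal S$, take a nonzero $\Lambda\in C_c^\infty((0,1)^m)$ whose moments of orders $0,1,2$ in the first coordinate vanish, and set

$$\lambda^*(v)=\lambda(v)=\sum_I\lambda_I\Lambda\{(\tilde v-v_I)/\ell_2\}.$$

Here $I$ runs over the $\ell_2$-cells in $\{1/4\le w\le3/4\}$, $v_I$ is the lower corner, and the $\lambda_I$ are random signs.

The functions $\lambda$, $\lambda\psi_1$ and $\lambda\psi_2$ are orthogonal to $1,z,z^2$. The function $\lambda^2\psi_2$ is orthogonal to $1$ and $z$. When $\pi\in\mathcal S$, the integral $\int z^2\lambda^2\psi_2$ is positive and independent of $\ell_2$ and the signs. Scale $\Lambda$ so that it equals one.

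Given functions $F,M,\vartheta$ of $x$, define

$$H=F\vartheta+\frac{M^2}F,\qquad p=(F+sM\psi_1+sH\lambda^*\psi_2)(1+s\lambda),\qquad \pi=\frac1{2(1+s\lambda)}.\tag{S.7}$$

Integrating $p$ in $v$ against $1,z,z^2$ gives $F$, $sM$ and $F/12+s^2H$. Therefore

$$f=F,\qquad g=\tfrac12+sM/F,\qquad \sigma^2=\tfrac1{12}+s^2\vartheta.\tag{S.8}$$

**Step 2: functions of $x$.** Take $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $\|\phi\|_\infty=1$. Put $\phi_T(x)=\phi\{(x-x_T)/h\}$ and $\phi_0=0$. Take a smooth $\Phi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\Phi^2(\cdot-j)=1$. Put $\Phi_j(x)=\Phi(x/h_1-j)$, and let $\eta_j$ be random signs.

If $g\notin\mathcal S$, let $F=1$, $M=0$ and $\vartheta=\phi_T$.

If $\mathcal S=\{g\}$, let $F=1$, $M=\phi_T\sum_j\eta_j\Phi_j$ and $\vartheta=-\phi_T^2$. Then $\mathrm EH\equiv0$ for every $T$.

Now let $\mathcal S=\{g,\pi\}$. Fix $K\ge2$ with $a^{K-1}\le b$, which is possible because $a\le n^{-c}$ and $b\ge1/n$. Let the $N_j$ be Binomial$(K+1,1/2)$ variables, so that

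$$\mathrm E\{(-1)^{N_j}N_j^k\}=0,\qquad 0\le k\le K.\tag{S.9}$$

Take $\Psi\in C_c^\infty((-2,2)^d)$ with $\int\Psi=0$ and $\Psi=1$ on $[-1,1]^d$. Set

$$F(x)=1+c_1\sum_j\Big(N_j-\frac{K+1}2\Big)\Psi(x/h_1-j),$$

summing over those $j$ with $h_1(j+[-2,2]^d)\subset[0,1]^d$. Choose $c_1>0$ so small that always $1/2\le F\le3/2$. Then $\int F=1$ and $\mathrm EF\equiv1$.

On the supports of the $\phi_T$, define

$$G(x)=\sum_j\Phi_j^2(x)\,\mathrm E\{(-1)^{N_j}/F(x)\}.$$

There, if $\Phi_j(x)\ne0$, we have $F(x)=F'+c_1N_j$ with $F'$ independent of $N_j$. Moreover,

$$\sum_{i=0}^{K+1}\binom{K+1}i\frac{(-1)^i}{F'+c_1i}=\frac{(K+1)!\,c_1^{K+1}}{\prod_{i=0}^{K+1}(F'+c_1i)}\ge c.$$

Thus $G\ge c$, and on these supports $G$ is a fixed smooth periodic function of $x/h_1$. Under prior $T$, set $\vartheta=-\phi_T^2$ and

$$M=G^{-1/2}\sum_{T'}\phi_{T'}\sum_j\eta_j\Phi_j\,1\{N_j+1(T'=T)\text{ is odd}\},$$

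where $T'$ runs over the windows. Passing from prior $0$ to prior $T$ raises $\mathrm E(M^2/F)$ by $\phi_T^2$ and lowers $\mathrm E(F\vartheta)$ by $\phi_T^2$. Hence, whenever $g\in\mathcal S$,

$$\mathrm EH(x)\text{ is the same under all priors, for every }x.\tag{S.10}$$

In every case, $F,M,H$ are uniformly bounded. Derivatives of order $k$ of $M/F$, $\vartheta$ and $\lambda$ are $O(h_1^{-k})$, $O(h^{-k})$ and $O(\ell_2^{-k})$, respectively. Consequently,

$$\|sM/F\|_{(\alpha)}+\|s^2\vartheta\|_{(\beta)}+\|s\lambda\|_{(\gamma)}\le C\kappa.$$

For small $\kappa$ and large $n$, the laws (S.7) thus belong to $\mathcal P$. Parts (a) and (c) follow from (S.7) and (S.8).

**Step 3: the incomplete cases.** The subdensities of complete and incomplete observations are

$$\tfrac12(F+sM\psi_1+sH\lambda^*\psi_2)\qquad\text{and}\qquad\tfrac12(1+2s\lambda)\Big(1+s\psi_1\int M+s\lambda^*\psi_2\int H\Big).$$

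The number $\bar H=\mathrm E\int H$ is the same under all priors, by (S.10) or because $\int\phi=0$. In the second subdensity, replace $\int M$ by $0$ and $\int H$ by $\bar H$. Its mass remains $1/2$.

Nothing changes if $g\notin\mathcal S$. Otherwise, $M$ and $H$ are bounded fields with dependence range $4h_1$, so their integrals have variance $O(h_1^d)$. The expected squared Hellinger distance for one observation is then $O(s^2h_1^d)$. Each mixture law of the sample thus changes by $O\{(ns^2h_1^d)^{1/2}\}=o(1)$ in total variation. We use the modified laws from now on.

**Step 4: factorization.** The *label* of an observation consists of $\delta_i$, $\delta_iX_i$ and the folded cell $I_i$ containing $V_i$. Given the latent variables, the labels are independent. Each is generated from a fair coin, a covariate with density $F$, and an independent uniform folded cell. Since $F$ has the same law under all priors, so do the labels.

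Given the labels and the latent variables, the $V_i$ are independent. Their densities relative to the uniform law on $I_i$ are

$$\varrho_i=\begin{cases}1+s(M/F)(X_i)\psi_1+s(H/F)(X_i)\lambda^*\psi_2,&\delta_i=1,\\ (1+2s\lambda)(1+s\bar H\lambda^*\psi_2),&\delta_i=0.\end{cases}$$

Form a graph on the observations. If $g\in\mathcal S$, join two complete cases by an *$X$-edge* when $|X_i-X_j|_\infty\le4h_1$. If $\pi\in\mathcal S$, join two observations by a *$V$-edge* when $I_i=I_j$.

Different components involve disjoint latent variables. Put $F_i=F(X_i)$ for complete cases and $F_i=1$ otherwise. Under prior $T$, the density of the $V_i$ given the labels is then $\prod_{\mathcal C}L_{\mathcal C}^T$, where $\mathcal C$ runs over the components and

$$L_{\mathcal C}^T=\frac{\mathrm E_T\prod_{i\in\mathcal C}F_i\varrho_i}{\mathrm E\prod_{i\in\mathcal C}F_i}.$$

The expectations are over the latent variables. Every term of first order in $s$ is odd in the random signs, and so has mean zero. Hence

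$$L_{\mathcal C}^T\ge2^{-|\mathcal C|},\qquad |L_{\mathcal C}^T-1|\le C^{|\mathcal C|}s^2.\tag{S.11}$$

Call a component *informative* if it contains an edge of every type in use. When $\mathcal S=\emptyset$, every singleton is informative. When $\mathcal S=\{g,\pi\}$, also call a component informative if it has only $X$-edges and more than $K$ vertices. Say that a component *meets* $T$ if it contains a complete case with $X_i\in T$.

We claim that $L_{\mathcal C}^T=L_{\mathcal C}^0$ unless $\mathcal C$ is informative and meets $T$. The functions $F,M,H$ of the two priors agree outside $T$, so only noninformative components need attention.

If $|\mathcal S|=1$, these are singletons. Equality follows from $\mathrm EM=0$ and (S.10) when $\mathcal S=\{g\}$, and from $\mathrm E\lambda=0$ when $\mathcal S=\{\pi\}$. If $\mathcal S=\{g,\pi\}$, there are two cases.

- *The component has no $X$-edge.* Given $\lambda$, the factors $F_i\varrho_i$ are independent. A complete case has mean $1+s\,\mathrm EH(X_i)\lambda\psi_2$, which does not depend on the prior by (S.10). The factor of an incomplete case does not depend on it either.

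- *The component has only $X$-edges, and $2\le|\mathcal C|\le K$.* Its folded cells are distinct. Averaging over their signs leaves $\prod_i\{F(X_i)+sM(X_i)\psi_1(Y_i)\}$. Because $h_1/h\to0$, the support of each $\Phi_j$ meets that of at most one $\phi_{T'}$. The product is thus a polynomial of degree at most $K$ in the variables $N_j$ and $\eta_j1(N_j\text{ has a prescribed parity})$. By (S.9), its mean does not depend on the prescribed parities.

This proves the claim.

**Step 5: counting.** For any fixed $C_1\ge1$, we show that

$$\mathrm E\sum_{\mathcal C\text{ informative, meeting }T}C_1^{|\mathcal C|}\le Cnh^dab.\tag{S.12}$$

A component in this sum has a spanning tree rooted at a complete case in $T$, with a type assigned to each edge. The number of rooted, typed trees on $k$ of the $n$ observations is at most $\binom nk k^{k-1}2^{k-1}\le(Cn)^k$.

Condition on $F$ and remove leaves successively. A given tree with $k_1$ $X$-edges and $k_2$ $V$-edges is present with probability at most $Ch^d(Ch_1^d)^{k_1}\ell_2^{mk_2}$. All trees with these edge counts therefore contribute at most

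$$C^{k_1+k_2+1}\,nh^d\,a^{k_1}b^{k_2}.$$

The factor $a$ or $b$ of each type in use tends to zero. Summing gives (S.12) when $|\mathcal S|\le1$.

Let $\mathcal S=\{g,\pi\}$. A component with both edge types and at least three vertices has two edges of different types on distinct pairs. These extend to a spanning tree with $k_1,k_2\ge1$, so such components contribute $O(nh^dab)$. A pair joined by both types contributes $O(n^2h^dh_1^d\ell_2^m)=O(h^dab)$. Components with only $X$-edges and more than $K$ vertices contribute $O(nh^da^K)=O(nh^dab)$. This proves (S.12).

**Step 6: total variation.** Let $\mathcal L_T=\prod_{\mathcal C}L_{\mathcal C}^T/L_{\mathcal C}^0$ be the likelihood ratio of prior $T$ to prior $0$. By (S.11) and the claim in Step 4,

$$\mathrm E_0(\mathcal L_T\mathcal L_{T'}\mid\text{labels})=\prod_{\mathcal C}\Big\{1+\int\frac{(L_{\mathcal C}^T-L_{\mathcal C}^0)(L_{\mathcal C}^{T'}-L_{\mathcal C}^0)}{L_{\mathcal C}^0}\Big\}\le\exp(\zeta_{TT'}).$$

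Here $\zeta_{TT'}$ is the sum of $s^4C^{|\mathcal C|}$ over the informative components meeting both $T$ and $T'$.

Put $\zeta_T=\sum_{T'}\zeta_{TT'}$. A component meets at most $|\mathcal C|$ windows, so (S.6) and (S.12) give $\mathrm E\zeta_T\le C\kappa^4\log n$. Call $T$ *good* if $\zeta_T\le\frac12\log h^{-d}$. Since $\log h^{-d}\ge c\log n$, each window fails to be good with probability at most $C\kappa^4$.

We have $\sum_{T'}\{\exp(\zeta_{TT'})-1\}\le\exp(\zeta_T)-1$. Therefore

$$\mathrm E_0\Big[\Big\{h^d\sum_{T\text{ good}}(\mathcal L_T-1)\Big\}^2\,\Big|\,\text{labels}\Big]\le h^{2d}\sum_{T\text{ good}}\exp(\zeta_T)\le h^{d/2}.$$

For every other window, $\mathrm E_0(|\mathcal L_T-1|\mid\text{labels})\le2$. It follows that

$$\mathrm E_0\Big|h^d\sum_T\mathcal L_T-1\Big|\le h^{d/4}+C\kappa^4.$$

Together with Step 3, this proves (b). ∎
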